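# On the Asymptotic Regularity of Contractive Projection Methods in $r$-Uniformly Convex Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case decay of $\|T^{n+1}-T^n\|$, where $T$ is a product or an average of finitely many linear contractive projections on an $r$-uniformly convex Banach space with $s$-uniformly convex dual. Here $2\le r<\infty$, $2\le s\le\infty$, and $s=\infty$ puts no condition on the dual. For products, the order is $n^{-1/r-1/s}$. If the complementary projections are contractive as well, it becomes $n^{-2/\min\{r,s\}}$ for two projections, but does not change for three or more. For averages, each exponent is replaced by its maximum with $1/2$. All these orders are attained, in the case of averages with equal weights, on spaces which are isomorphic to a Hilbert space and have a Fréchet differentiable norm. In particular, a product of two contractive projections on a uniformly convex and uniformly smooth space need not be a Ritt operator. In contrast, on closed subspaces of $L_p$, $p\in(1,\infty)$, the decay is always $O(1/n)$.

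## 1 Introduction

Projection methods are among the oldest tools for finding a point in the intersection of subspaces. Given linear projections $P_1,\dots,P_N$, $N\ge2$, and weights $w_i>0$ with sum one, the methods of alternating and averaged projections iterate
$$T_{\rm alt}:=P_N\cdots P_1\qquad\text{and}\qquad T_{\rm av}:=\sum_{i=1}^Nw_iP_i .$$
Their theory starts with von Neumann [17] and Halperin [11] in Hilbert spaces. In uniformly convex spaces, both methods converge strongly if the projections are *contractive*, i.e., $\|P_i\|\le1$, see Bruck and Reich [6], Reich [18], and also Badea and Lyubich [1]. The convergence can be arbitrarily slow, but there are uniform rates for the step sizes
$$\Delta_n(T):=\|T^{n+1}-T^n\|.$$
In Hilbert spaces, $\Delta_n(T_{\rm alt})=O(1/n)$, see [9, 8, 2]. Contractions with this property are called *Ritt operators*.

Bërdëllima and Steidl [5] introduced $\alpha$-firmly nonexpansive operators on $r$-uniformly convex spaces. They showed that this class is stable under compositions and convex combinations, and that its members with a fixed point are asymptotically regular. As an application, they treated both methods for *bicontractive* projections on Lebesgue spaces, meaning that $P_i$ and $I-P_i$ are contractive [5, Theorems 6.3, 6.4]. Telescoping the inequality behind [5, Lemma 5.1] gives $\Delta_n=O(n^{-1/r})$. We ask how far this can be improved, and whether smoothness of the norm or contractivity of the complements helps.

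The closest earlier work is that of Badea and Seifert [3]. They used resolvent estimates to obtain polynomial rates, up to logarithmic factors, in spaces which are uniformly convex or smooth of power type. To our knowledge, neither the optimal exponents nor a uniformly convex example ruling out the Hilbert space rate was known.

We prove that the best exponent $\beta$ for which $\Delta_n=O(n^{-\beta})$ holds in all $r$-uniformly convex spaces with $s$-uniformly convex dual is the following.

| Projections | Alternating | Averaged |
|---|---|---|
| contractive, $N\ge2$ | $\frac1r+\frac1s$ | $\max\{\frac12,\frac1r+\frac1s\}$ |
| bicontractive, $N=2$ | $\frac2{\min\{r,s\}}$ | $\max\{\frac12,\frac2{\min\{r,s\}}\}$ |
| bicontractive, $N\ge3$ | $\frac1r+\frac1s$ | $\max\{\frac12,\frac1r+\frac1s\}$ |

The setting of [5] is $s=\infty$. There the exponent $1/r$ is optimal already for a product of two contractive projections and a Fréchet differentiable norm. Bicontractivity doubles it for two projections and gains nothing for three.

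Section 2 recalls the required geometry. The upper bounds are proved in Sections 3 and 4, and the matching examples are constructed in Section 5. In Section 6 we show that Lebesgue spaces keep the Hilbert space rate. The proof of an auxiliary lemma is deferred to the appendix.

## 2 $r$-Uniformly Convex Spaces and Their Duals

Banach spaces may be real or complex, and all operators are linear. For $r\in[2,\infty)$, a space $X$ is *$r$-uniformly convex* if there is $c_r>0$ such that
$$\|(1-w)x+wy\|^r\le(1-w)\|x\|^r+w\|y\|^r-\frac{c_r}2w(1-w)\|x-y\|^r \tag{1}$$
for all $x,y\in X$ and $w\in[0,1]$. We regard every space as $\infty$-uniformly convex and set $1/\infty:=0$. For $r\in[2,\infty)$ and $s\in[2,\infty]$, we call $X$ an *$(r,s)$-space* if $X$ is $r$-uniformly convex and $X^*$ is $s$-uniformly convex. Hilbert spaces are $(r,s)$-spaces for all $r,s$.

We use three known facts. In each of them, the resulting constant depends only on the given constant and exponent.

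- **(F1)** Inequality (1) is equivalent, up to the constant, to its case $w=\frac12$, and to a modulus of convexity of power type $r$, see [4] and [5, Proposition 2.1].
- **(F2)** Let $s\in[2,\infty)$ and $s':=s/(s-1)$. If $\frac12(\|x+h\|+\|x-h\|)\le1+C\|h\|^{s'}$ for all $h$ and all unit vectors $x$, then $X^*$ is $s$-uniformly convex [13, Proposition 1.e.2].
- **(F3)** If $Y$ is $r$-uniformly convex, then so is $L_2(Y)$ [13, Theorem 1.e.9].

**Lemma 2.1.** *The $\ell_2$-sum of a sequence of $(r,s)$-spaces with common constants is an $(r,s)$-space.*

*Proof.* Summing (1) shows that the $\ell_r$-sum $Y$ of the spaces is $r$-uniformly convex. Their $\ell_2$-sum embeds isometrically into $L_2(Y)$, so (F3) applies. For $s<\infty$, the same argument works for the duals. ∎

We write $\lesssim$ and $\asymp$ for estimates whose constants do not depend on $n$, on the vectors involved, or on the parameter $\varepsilon$ of Section 5. Note that $\Delta_n(T)$ is nonincreasing in $n$ for every contraction $T$.

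## 3 Contractive Projections

Let $P_1,\dots,P_N$ be contractive projections on $X$. By a *projection method* we mean a finite convex combination $T$, with positive weights, of products of the $P_i$ such that every $P_i$ occurs somewhere. This covers $T_{\rm alt}$ and $T_{\rm av}$. The adjoint $T^*$ is a projection method for the $P_i^*$. For $x\in X$ and $f\in X^*$, set
$$d(x):=\max_i\|x-P_ix\|,\qquad d_*(f):=\max_i\|f-P_i^*f\|.$$

**Lemma 3.1.** *Every projection method $T$ has the following properties:*

i) $|\langle x-Tx,f\rangle|\lesssim d(x)\,d_*(f)$.

ii) *If $X$ is $r$-uniformly convex, $r<\infty$, then $\sum_{k\ge0}d(T^kx)^r\lesssim\|x\|^r$.*

*Proof.* Let $W=P_{i_m}\cdots P_{i_1}$ be one of the products in $T$. Put $x_0:=x$ and $x_k:=P_{i_k}x_{k-1}$.

i) From $\|x_k-x\|\le\|x_{k-1}-x\|+d(x)$ we get $\|x_{k-1}-x_k\|\le2m\,d(x)$. Since $x_{k-1}-x_k\in\ker P_{i_k}$,
$$|\langle x-Wx,f\rangle|=\Big|\sum_{k=1}^m\langle x_{k-1}-x_k,\,f-P_{i_k}^*f\rangle\Big|\le2m^2d(x)\,d_*(f).$$
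It remains to take the convex combination.

ii) A contractive projection $P$ satisfies $\|Px\|\le\|(1-w)Px+wx\|$. Applying (1), dividing by $w$ and letting $w\to0$ gives
$$\|Px\|^r+\frac{c_r}2\|x-Px\|^r\le\|x\|^r.$$
In other words, $P$ is $\frac12$-firmly nonexpansive, cf. [5, Proposition 3.2]. Hence $\sum_l\|x_{l-1}-x_l\|^r\lesssim\|x\|^r-\|Wx\|^r$. Moreover,
$$\|x-P_{i_k}x\|=\|(I-P_{i_k})(x-x_k)\|\le2\sum_l\|x_{l-1}-x_l\|.$$
Every $P_i$ occurs in some $W$ and $\|\cdot\|^r$ is convex, so $d(x)^r\lesssim\|x\|^r-\|Tx\|^r$. Now replace $x$ by $T^kx$ and sum. ∎

The first part of the lemma allows us to use the geometry of $X$ and of $X^*$ at the same time.

**Theorem 3.2.** *Every projection method $T$ on an $(r,s)$-space satisfies $\Delta_n(T)\lesssim n^{-1/r-1/s}$.*

*Proof.* Let $\|x\|=\|f\|=1$. By Lemma 3.1 i), we have for $0\le k\le n$ that
$$|\langle T^n(I-T)x,f\rangle|\lesssim d(T^kx)\,d_*\big((T^*)^{n-k}f\big). \tag{2}$$
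If $s<\infty$, then Lemma 3.1 ii), applied to $T$ and $T^*$, yields
$$\sum_{k=0}^n\Big(d(T^kx)^r+d_*\big((T^*)^{n-k}f\big)^s\Big)\lesssim1.$$
One summand is therefore $\lesssim1/n$, and we use its index in (2). If $s=\infty$, we sum only the first terms and use $d_*\le2$ on the unit ball. ∎

For averaged projections there is a second bound, which needs no geometry. We reduce it to the classical binomial estimate for linear averaged operators, cf. [10].

**Proposition 3.3.** *For contractive projections on any Banach space, $\Delta_n(T_{\rm av})\lesssim n^{-1/2}$.*

*Proof.* Let $Z$ be the $\ell_1$-sum of the ranges $P_i(X)$. Define contractions $E:X\to Z$ and $S:Z\to X$ by $Ex:=(w_iP_ix)_i$ and $S(y_i)_i:=\sum_iy_i$. Then $T_{\rm av}=SE$. With $B:=ES$ we get
$$T_{\rm av}^{n+1}(I-T_{\rm av})=SB^n(I-B)E.$$
Put $w:=\min_iw_i$. Suppose that an element of $Z$ has only one nonzero component $y$, in position $i$. Its image under $B-wI$ has the components $(w_i-w)y$ and $w_jP_jy$, $j\ne i$. Hence $\|B-wI\|\le1-w$, that is, $B=wI+(1-w)R$ with $\|R\|\le1$.

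Let $b_k:=\binom nk(1-w)^kw^{n-k}$ and $b_{-1}=b_{n+1}:=0$. Then
$$B^n(I-B)=(1-w)\sum_{k=0}^{n+1}(b_k-b_{k-1})R^k.$$
Since $(b_k)_k$ is unimodal, the norm of this operator is at most $2\max_kb_k\lesssim n^{-1/2}$. ∎

## 4 Bicontractive Projections

For two bicontractive projections, the geometry of $X$ can be used twice. The proof rests on classical identities for the difference of two projections, cf. [12, Section I.4.6].

**Theorem 4.1.** *Let $P_1,P_2$ be bicontractive projections on an $(r,s)$-space and $T\in\{T_{\rm alt},T_{\rm av}\}$. Then $\Delta_n(T)\lesssim n^{-2/\min\{r,s\}}$.*

*Proof.* Passing to adjoints if $s<r$, we may assume $r\le s$. Let $\tilde T$ be the same method for the contractive projections $\tilde P_1:=I-P_2$ and $\tilde P_2:=I-P_1$. The operator
$$D:=P_1-P_2=\tilde P_1-\tilde P_2$$
fulfills $DP_i=\tilde P_iD$ and $D\tilde P_i=P_iD$. Thus $DT=\tilde TD$ and $D\tilde T=TD$.

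In particular, $\|DT^kx\|=\|\tilde T^kDx\|$ is nonincreasing in $k$. It is also bounded by $2d(T^kx)$, so Lemma 3.1 ii) gives $\|DT^n\|\lesssim n^{-1/r}$. By symmetry, $\|D\tilde T^n\|\lesssim n^{-1/r}$. Consequently,
$$\|D^2T^{2n}\|=\|D\tilde T^n\,DT^n\|\lesssim n^{-2/r}.$$
Finally, direct multiplication shows $T_{\rm alt}-T_{\rm alt}^2=T_{\rm alt}D^2$ and $T_{\rm av}-T_{\rm av}^2=w_1w_2D^2$. In both cases, $\Delta_{2n+1}(T)\le\|D^2T^{2n}\|$. ∎

## 5 Lower Bounds

We construct norms on $\mathbb C^2$ and $\mathbb C^3$ for which one sweep of projections rotates a vector by an angle of order $\varepsilon^\beta$, but shortens it only by order $\varepsilon$. The examples will be $\ell_2$-sums of these blocks. By restricting scalars, they are also examples over $\mathbb R$.

Each projection is easily made contractive for a norm of its own. The task is to combine these norms without losing convexity or smoothness. For this we use a regularized maximum, in the spirit of [16], whose regularization varies with the point.

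Let $|\cdot|$ be the Euclidean norm. Derivatives are taken in the real sense. We call $F:\mathbb C^m\to[0,\infty)$ *$A$-regular* if

- $F$ is convex and $F(\lambda\xi)=|\lambda|^rF(\xi)$ for $\lambda\in\mathbb C$,
- $0<F(\xi)\le A|\xi|^r$ for $\xi\ne0$,
- $\nabla F$ exists and is $A$-Lipschitz on $\{|\xi|\le2\}$.

The next lemma is proved in the appendix.

**Lemma 5.1.** *Let $m\in\{2,3\}$, and let $F_i,H_i$, $i=1,\dots,m$, be $A$-regular. Assume that for all $i,j,k$,*
$$\tfrac12\big(F_i(\xi+h)+F_i(\xi-h)\big)\ge F_i(\xi)+A^{-1}|h|^r\qquad\text{for all }\xi,h, \tag{3}$$
$$|\nabla F_i(\xi)-\nabla F_j(\xi)|+|\nabla H_i(\xi)|\le A\,H_k(\xi)^{1/s}\qquad\text{for }|\xi|=1. \tag{4}$$
*Define*
$$\|\xi\|^r:=\max\Big\{\sum_{i=1}^mt_i\big(F_i(\xi)+(1-t_i)H_i(\xi)\big):\ t_i\ge0,\ \sum_{i=1}^mt_i=1\Big\}.$$

i) *The function $\|\cdot\|$ is a norm, differentiable away from $0$, which makes $\mathbb C^m$ an $(r,s)$-space. The constants of this space and of the equivalence with $|\cdot|$ depend only on $A,r,s$.*

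ii) *A projection $P$ is contractive for $\|\cdot\|$ if there is an index $i$ such that $F_j\circ P\le F_j$ and $H_j\circ P\le H_j$ for all $j\ne i$, and*
$$F_i+H_i\le\max_{j\ne i}\,(F_j-H_j)\quad\text{on the range of }P. \tag{5}$$

We call a family of norms, indexed by small $\varepsilon>0$, *admissible* if it has the properties in i) with constants independent of $\varepsilon$. Given $\beta\in(0,1)$ and constants $M,b_0>0$, we set
$$z:=(1-M\varepsilon)\exp(\mathrm i\,b_0\varepsilon^\beta).$$
For small $\varepsilon$, we have
$$\tfrac12b_0\varepsilon^\beta\le|1-z|\le2b_0\varepsilon^\beta. \tag{6}$$

### 5.1 Two Projections

**Proposition 5.2.** *Let $r\le s$, $\frac1r+\frac1s\le\beta<1$, $M:=2+2^r$ and $b_0:=\frac14$. There are admissible norms on $\mathbb C^2$ and contractive projections $P_+,P_-$ such that $P_-P_+$ has the eigenvalue $z^2$ and $\frac12(P_++P_-)$ has the eigenvalue $\frac12(1+z)$. If $\beta=\frac2r$, the projections are bicontractive.*

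*Proof.* Put $\tau:=\frac{1-z}{1+z}$, $a:=\varepsilon^{1/r}$ and $b:=\tau/a$. Then $z=\frac{1-\tau}{1+\tau}$ and $|1+\tau|=\frac2{|1+z|}\ge1$. By (6), we have $|b|\le\frac12\varepsilon^{\beta-1/r}$. Define
$$P_\pm(x,u):=\frac{x\pm bu}{1+\tau}\,(1,\pm a),\qquad F_\pm(x,u):=|x\pm bu|^r+|u\mp ax|^r,\qquad H_\pm:=\varepsilon F_\pm.$$
The eigenvalues follow from $P_\mp(1,\pm a)=z(1,\mp a)$ and $\frac12(P_++P_-)(1,0)=\frac{1+z}2(1,0)$.

The function $|x|^r+|u|^r$ is regular and satisfies (3). The functions $F_\pm$ are its compositions with linear maps at distance $\max\{a,|b|\}\le\min\{\frac12,\varepsilon^{1/s}\}$ from the identity. Hence regularity and (3) hold uniformly in $\varepsilon$. On the unit sphere, we have $|\nabla F_+-\nabla F_-|\lesssim\varepsilon^{1/s}$, $|\nabla H_\pm|\lesssim\varepsilon$ and $H_\pm\asymp\varepsilon$. This gives (4), so Lemma 5.1 provides admissible norms.

Neither $P_+$ nor $I-P_+$ increases $F_+$, since each keeps one summand and annihilates the other. By Lemma 5.1 ii), either one is contractive if $F_-\le\frac{1-\varepsilon}{1+\varepsilon}F_+$ on its range. For $P_+$, we compute
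$$\frac{F_-(1,a)}{F_+(1,a)}=\frac{|1-\tau|^r+(2a)^r}{|1+\tau|^r}\le|z|+2^r\varepsilon=1-2\varepsilon\le\frac{1-\varepsilon}{1+\varepsilon}.$$
The range of $I-P_+$ is spanned by $(-b,1)$, where we obtain the same quotient with $(2|b|)^r$ in place of $(2a)^r$. If $\beta=\frac2r$, then $|b|\le a$ and the same estimate applies. The projection $P_-$ is treated symmetrically. ∎

### 5.2 Three Projections

In the previous construction the two kernels almost coincide, which restricts the rotation in the bicontractive case. With three projections the kernels can be kept apart. However, the ranges then intersect pairwise, so each function $F_i$ has to serve two projections.

**Proposition 5.3.** *Let $\beta:=\frac1r+\frac1s<1$. For suitable $M,b_0>0$, there are admissible norms on $\mathbb C^3$ and bicontractive projections $P_1,P_2,P_3$ such that $P_3P_2P_1$ has the eigenvalue $z^3$ and $\frac13(P_1+P_2+P_3)$ has the eigenvalue $\frac16(4+z+z^2)$.*

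*Proof.* Indices are taken modulo 3, and $\zeta\cdot\zeta'$ denotes the bilinear dot product on $\mathbb C^2$.

*1. Constants.* Let $e_1,e_2,e_3\in\mathbb R^2$ be unit vectors with sum zero, and let $e_i^\perp\in\mathbb R^2$ be unit vectors orthogonal to them. Since $e_i\cdot e_j=-\frac12$ for $i\ne j$,
$$|\zeta|\le2\max_{j\ne i}|e_j\cdot\zeta|,\qquad\zeta\in\mathbb C^2. \tag{7}$$
The six lines $\mathbb Ce_i$, $\mathbb Ce_i^\perp$ are distinct. Hence we can choose smooth functions $\chi_i:\mathbb C^2\setminus\{0\}\to[0,1]$ with disjoint supports, invariant under nonzero complex scalars, such that $\chi_i=1$ near $e_i$ and near $e_i^\perp$.

The Hessian of $\chi_i(\zeta)|\zeta|^2$ is bounded by homogeneity. Fix $\mu\in(0,1)$ such that the Hessians of $(1-\mu^2)\chi_i(\zeta)|\zeta|^2$ have norm at most $\frac12$. Set
$$\gamma:=\tfrac12(1-\mu),\qquad b_0:=\tfrac13\gamma,\qquad M:=2+2\cdot10^r(1-\mu)^{1-r},$$
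and note that
$$(1+\gamma)\mu=1-\gamma-2\gamma^2. \tag{8}$$
Finally, put $b:=b_0\varepsilon^{1/s}$ and $a:=|1-z|/b$. By (6), we have $a\le2\varepsilon^{1/r}$.

*2. Projections.* For $\xi=(x,u)\in\mathbb C\times\mathbb C^2$, define
$$g_i(\xi):=x+b\,e_i\cdot u,\qquad v_i:=(\tfrac b2,e_i),\qquad\varphi_i:=\frac2{3b}\Big(g_i-\frac{zg_{i-1}+z^2g_{i+1}}2\Big).$$
Then $g_j(v_i)=\frac{3b}2\delta_{ij}$. Thus $g_1,g_2,g_3$ are coordinates on $\mathbb C^3$, and
$$P_i\xi:=\xi-\varphi_i(\xi)v_i$$
is a projection. It replaces the coordinate $g_i$ by $\frac12(zg_{i-1}+z^2g_{i+1})$ and keeps the other two. In these coordinates, $P_1,P_2,P_3$ successively map
$$(1,z,z^2)\mapsto(z^3,z,z^2)\mapsto(z^3,z^4,z^2)\mapsto(z^3,z^4,z^5).$$
Their average multiplies $(1,1,1)$ by $\frac16(4+z+z^2)$. This gives the eigenvalues.

*3. A seminorm for each pair.* Let $\hat g(\xi):=\max_k|g_k(\xi)|\le2|\xi|$. Since
$$\varphi_i(\xi)=e_i\cdot u+\frac{(1-z)g_{i-1}(\xi)+(1-z^2)g_{i+1}(\xi)}{3b},$$
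we have $|\varphi_i(\xi)-e_i\cdot u|\le a\hat g(\xi)$. Define $\pi_i:\mathbb C^3\to\mathbb C^2$ by $e_j\cdot\pi_i\xi=\varphi_j(\xi)$ for both $j\ne i$. By (7),
$$|\pi_i\xi-u|\le2a\hat g(\xi),\qquad\text{in particular}\qquad|\pi_iv_k-e_k|\le3|1-z|\quad\text{for all }i,k. \tag{9}$$
For $j\ne i$, we have $\pi_iP_j=p_{ij}\pi_i$, where
$$p_{ij}\zeta:=\zeta-(e_j\cdot\zeta)\,\pi_iv_j$$
is the projection onto $\mathbb Ce_j^\perp$ along $\pi_iv_j$. By (9), it tends to an orthogonal projection as $\varepsilon\to0$. Therefore the quadratic form $|\zeta|_{ij}^2:=|p_{ij}\zeta|^2+|\zeta-p_{ij}\zeta|^2$ tends to $|\zeta|^2$. Set $\nu_i(0):=0$ and
$$\nu_i(\zeta)^2:=|\zeta|^2-(1-\mu^2)\chi_i(\zeta)|\zeta|^2+\sum_{j\ne i}\chi_j(\zeta)\big(|\zeta|_{ij}^2-|\zeta|^2\big).$$
For small $\varepsilon$, the Hessian of this $C^1$ function lies between $I$ and $3I$ away from $0$. Hence $\nu_i$ is a norm with $\frac12|\zeta|^2\le\nu_i(\zeta)^2\le\frac32|\zeta|^2$, and
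$$\tfrac12\big(\nu_i(\zeta+h)^r+\nu_i(\zeta-h)^r\big)\ge\big(\nu_i(\zeta)^2+\tfrac12|h|^2\big)^{r/2}\ge\nu_i(\zeta)^r+2^{-r/2}|h|^r. \tag{10}$$
Moreover, $\nu_i^r$ is regular uniformly in $\varepsilon$, and $\nu_i(e_i)=\nu_i(e_i^\perp)=\mu$.

Let $p\in\{p_{ij},I-p_{ij}\}$. For small $\varepsilon$, we have $\nu_i=|\cdot|_{ij}$ near every nonzero point in the range of $p$. In particular, $\nu_i=|\cdot|$ on this range. If $p\zeta\ne0$, it also follows that the convex function $t\mapsto\nu_i(p\zeta+t(\zeta-p\zeta))$ has a local, hence global, minimum at $0$. Thus $\nu_i\circ p\le\nu_i$. Consequently, for $j\ne i$, neither $P_j$ nor $I-P_j$ increases the seminorm
$$q_i:=\nu_i\circ\pi_i.$$
They do not increase $|g_i|$ either, because $g_i\circ P_j=g_i$.

*4. The norm.* We apply Lemma 5.1 with
$$F_i:=|g_i|^r+q_i^r,\qquad H_i:=\varepsilon|g_i|^r+\gamma q_i^r.$$
By (9), the map $(g_i,\pi_i)$ has distance at most $b+4a\le\frac12$ from the identity. Together with (10), this gives regularity and (3) uniformly in $\varepsilon$.

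Let $|\xi|=1$. For $\varepsilon\le\gamma$, we have $H_k(\xi)\ge\varepsilon F_k(\xi)\gtrsim\varepsilon$. By (9), it follows that $|\pi_i\xi|\le|\pi_k\xi|+8a\lesssim H_k(\xi)^{1/r}$. As $1-\frac1r\ge\frac1s$, we obtain
$$|\nabla q_i^r(\xi)|\lesssim|\pi_i\xi|^{r-1}\lesssim H_k(\xi)^{1/s}.$$
The gradients of $|g_i|^r$ and $|g_j|^r$ differ by $O(b)$, and the gradient of $\varepsilon|g_i|^r$ is $O(\varepsilon)$. Both are $\lesssim H_k(\xi)^{1/s}$. This proves (4), so the norms are admissible.

By step 3, it remains to verify (5), with the index $i$, on the ranges of $P_i$ and $I-P_i$.

*5. The range of $P_i$.* Let $\varphi_i(\xi)=0$, and choose $j\ne i$ with $|g_j(\xi)|$ maximal. We omit the argument $\xi$. From $g_i=\frac12(zg_{i-1}+z^2g_{i+1})$ we get $|g_i|\le|z||g_j|$. Hence $\hat g=|g_j|$ and
$$(1+\varepsilon)|g_i|^r\le(1+\varepsilon-M\varepsilon)|g_j|^r. \tag{11}$$
Since $e_i\cdot\pi_j\xi=\varphi_i(\xi)=0$, we can write $\pi_j\xi=\sigma e_i^\perp$, and then $q_j=|\sigma|$. By (9), we have $|\pi_i\xi-\sigma e_i^\perp|\le4a|g_j|$. Therefore
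$$q_i\le\mu|\sigma|+5a|g_j|\le\mu q_j+10\varepsilon^{1/r}|g_j|.$$
Convexity of $t\mapsto t^r$ gives $q_i^r\le\mu q_j^r+10^r(1-\mu)^{1-r}\varepsilon|g_j|^r$. By (8) and the choice of $M$,
$$(1+\gamma)q_i^r\le(1-\gamma)q_j^r+(M-2)\varepsilon|g_j|^r.$$
Adding (11) yields $F_i+H_i\le F_j-H_j$.

*6. The range of $I-P_i$.* This range is $\mathbb Cv_i$. Let $j\ne i$. We have $g_i(v_i)=\frac{3b}2\le\frac\gamma2$ and $g_j(v_i)=0$. By (9), $q_i(v_i)\to\mu$ and $q_j(v_i)=|\pi_jv_i|\to1$ as $\varepsilon\to0$. Thus
$$(F_i+H_i)(v_i)\le\tfrac12\gamma^2+(1+\gamma)\mu+o(1),\qquad(F_j-H_j)(v_i)=1-\gamma+o(1).$$
By (8), condition (5) holds for small $\varepsilon$. ∎

### 5.3 Optimality of the Exponents

We can now prove our main result.

**Theorem 5.4.** *Let $r\in[2,\infty)$ and $s\in[2,\infty]$. Consider one of the following cases:*

i) *$N\ge2$ contractive projections and $\beta=\frac1r+\frac1s$,*

ii) *$N=2$ bicontractive projections and $\beta=\frac2{\min\{r,s\}}$,*

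iii) *$N\ge3$ bicontractive projections and $\beta=\frac1r+\frac1s$.*

*There are an $(r,s)$-space $X$, isomorphic to a Hilbert space and with Fréchet differentiable norm, and $N$ projections of the stated kind on $X$ such that, for the weights $w_i=1/N$,*
$$\Delta_n(T_{\rm alt})\asymp n^{-\beta}\qquad\text{and}\qquad\Delta_n(T_{\rm av})\asymp n^{-\max\{\beta,1/2\}}.$$

*Proof.* The upper bounds follow from Theorem 3.2, Proposition 3.3 and Theorem 4.1. For the lower bounds we may assume $r\le s$. Otherwise, we take the example for $(s,r)$ and pass to its dual, which is uniformly smooth, and to the adjoint projections in reverse order.

If $\beta<1$, we use the blocks of Proposition 5.2 in cases i) and ii), and those of Proposition 5.3 in case iii). If $\beta=1$, we use the Euclidean space $\mathbb C^2$ and the orthogonal projections onto two lines whose angle has cosine $z:=1-\varepsilon$. Their product and average again have the eigenvalues $z^2$ and $\frac12(1+z)$. If necessary, we append identity operators to obtain $N$ projections.

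Let $X$ be the $\ell_2$-sum of the blocks for $\varepsilon=2^{-k}$, $k\ge k_0$, with $k_0$ large, and let the projections act blockwise. Then $X$ is isomorphic to a Hilbert space, and it is an $(r,s)$-space by Lemma 2.1. Its normalized duality mapping acts blockwise, and is continuous and norm preserving on each block. Hence it is continuous, so the norm is Fréchet differentiable.

By (6) and the definition of $z$, the operators $T_{\rm alt}$ and $T_{\rm av}$ have, for each such $\varepsilon$, eigenvalues $\lambda_{\rm alt}$ and $\lambda_{\rm av}$ with
$$|1-\lambda_{\rm alt}|\asymp|1-\lambda_{\rm av}|\asymp\varepsilon^\beta,\qquad1-|\lambda_{\rm alt}|\lesssim\varepsilon,\qquad1-\operatorname{Re}\lambda_{\rm av}\lesssim\varepsilon+\varepsilon^{2\beta}.$$
Here the appended identities only multiply $1-\lambda_{\rm av}$ by a positive constant. Every eigenvalue $\lambda$ of an operator $T$ gives $\Delta_n(T)\ge|\lambda|^n|1-\lambda|$. For large $n$, choose $\varepsilon\asymp n^{-1}$ for $T_{\rm alt}$ and $\varepsilon\asymp n^{-\max\{1,1/(2\beta)\}}$ for $T_{\rm av}$. Then $|\lambda|^n\gtrsim1$, and the lower bounds follow. By monotonicity of $\Delta_n$, they extend to all $n\ge1$. ∎

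In particular, products of two contractive projections are Ritt operators on all $(r,s)$-spaces if and only if $r=s=2$. For individual orbits, one gains a little-$o$ and nothing more.

**Corollary 5.5.** *Let $T$ be one of the two methods on an $(r,s)$-space $X$, and let $\beta$ be its exponent in the table of Section 1. Then $\|T^{n+1}x-T^nx\|=o(n^{-\beta})$ for every $x\in X$. In the examples of Theorem 5.4, for every positive null sequence $(\delta_n)_n$ there is an $x$ such that $\|T^{n+1}x-T^nx\|$ is not $O(\delta_nn^{-\beta})$.*

*Proof.* The operators $n^\beta T^n(I-T)$ are uniformly bounded and vanish on $\operatorname{Fix}T$. They tend to zero pointwise on $(I-T)(X)$, since $\|T^n(I-T)^2\|\le\Delta_{\lfloor n/2\rfloor}(T)^2$. As $X$ is reflexive, the sum of these two subspaces is dense by the mean ergodic theorem. This proves the first claim. The second follows from Theorem 5.4 and the uniform boundedness principle. ∎

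## 6 An Illustration: Lebesgue Spaces

We return to the spaces $L_p$, $p\in(1,\infty)$, on which the two methods were considered in [5]. For $p\ne2$, Theorem 3.2 gives an exponent smaller than one. Nevertheless, these spaces do not exhibit the worst case.

For methods built from conditional expectations, the next theorem is due to Cohen, Cuny and Lin [7]. Our proof carries over the numerical range argument used in Hilbert spaces [9, 2], and needs no structure theorem for the projections.

**Theorem 6.1.** *Let $X$ be a closed subspace of $L_p$, $p\in(1,\infty)$. Then every projection method $T$ built from contractive projections on $X$ satisfies $\Delta_n(T)\lesssim1/n$.*

*Proof.* We may assume complex scalars. Indeed, for real $x,y$, the quantity $\|x+\mathrm iy\|_p^p$ is a fixed multiple of $\int_0^{2\pi}\|x\cos t+y\sin t\|_p^p\,dt$, so complexification preserves contractions.

For $a,b\in\mathbb C$, put $J(a):=|a|^{p-2}\bar a$ and $V(a):=|a|^{p/2-1}a$, with $J(0)=V(0)=0$. Let $\omega_b(t):=(|b|+t)^{p-2}t$. With $t=|a-b|$, we have the standard estimates
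$$|J(a)-J(b)|\asymp\omega_b(t),\qquad t\,\omega_b(t)\asymp|V(a)-V(b)|^2\asymp|a|^p-|b|^p-p\operatorname{Re}\big((a-b)J(b)\big). \tag{12}$$
They are clear for $b=0$, and otherwise reduce to $b=1$ by scaling. Then the compared expressions are continuous and positive for $a\ne1$, and have the same order as $a\to1$ and as $|a|\to\infty$.

Since $\omega_b$ is increasing, $t\,\omega_b(t')\le t\,\omega_b(t)+t'\omega_b(t')$. Hence, for all $a,b,c\in\mathbb C$,
$$|a-b|\,|J(c)-J(b)|\lesssim|V(a)-V(b)|^2+|V(c)-V(b)|^2. \tag{13}$$

Let $\|x\|=1$, and take $W$ and $x_k$ as in the proof of Lemma 3.1. We have $\|x_k+\lambda(x_{k-1}-x_k)\|\ge\|x_k\|$ for all $\lambda\in\mathbb C$. Differentiation at $0$ gives $\int(x_{k-1}-x_k)J(x_k)=0$. Integrating (12), we obtain
$$\|V(x_{k-1})-V(x_k)\|_2^2\lesssim\|x_{k-1}\|^p-\|x_k\|^p\le1-\|Wx\|^p.$$
By (13) and the triangle inequality in $L_2$, it follows that
$$\Big|\int(x-Wx)J(x)\Big|=\Big|\sum_k\int(x_{k-1}-x_k)\big(J(x)-J(x_k)\big)\Big|\lesssim1-\|Wx\|^p.$$
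Set $\zeta:=\int(Tx)J(x)$, so that $|\zeta|\le\|Tx\|$. Taking the convex combination yields
$$|1-\zeta|\lesssim1-\|Tx\|^p\lesssim1-|\zeta|.$$
For $|\lambda|>1$, we conclude
$$|\lambda-1|\le|\lambda-\zeta|+|1-\zeta|\lesssim|\lambda-\zeta|\le\|(\lambda I-T)x\|.$$
Thus $\sup_{|\lambda|>1}|\lambda-1|\,\|(\lambda I-T)^{-1}\|<\infty$. By the theorem of Lyubich [14] and of Nagy and Zemánek [15], this resolvent condition implies $\sup_nn\Delta_n(T)<\infty$. ∎

The following example shows that this rate is optimal, even for two bicontractive projections.

**Example 6.2.** Write $\ell_p$ as the $\ell_p$-sum of the spaces $\ell_p(\mathbb Z/m\mathbb Z)$, $m\ge3$. On each of them, let
$$(U_1x)(k):=x(-k),\qquad(U_2x)(k):=x(1-k).$$
These are isometric involutions, so the projections $P_i:=\frac12(I+U_i)$ are bicontractive. The vectors $y_1(k):=\cos\frac{2\pi k}m$ and $y_2(k):=\cos\frac{\pi(2k-1)}m$ satisfy $P_iy_i=y_i$, $P_2y_1=\cos(\frac\pi m)y_2$ and $P_1y_2=\cos(\frac\pi m)y_1$. Hence $P_2P_1$ has the eigenvalue $\cos^2\frac\pi m$, and $\frac12(P_1+P_2)$ has the eigenvalue $\frac12(1+\cos\frac\pi m)$. Choosing $m\asymp\sqrt n$ gives $\Delta_n\gtrsim1/n$ for both methods.

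## Appendix A. Proof of Lemma 5.1

For $t$ in the probability simplex, write $G(\xi,t):=\sum_it_i\big(F_i(\xi)+(1-t_i)H_i(\xi)\big)$, and let $\Phi(\xi):=\max_tG(\xi,t)$.

i) Each $G(\cdot,t)$ is convex, absolutely homogeneous of degree $r$, and satisfies (3). Choosing $t$ optimal at the midpoint, we see that $\Phi$ has the same properties. Inequality (3) at $\xi=0$ and regularity give
$$A^{-1}|h|^r\le\Phi(h)\le2A|h|^r.$$
Thus $\Phi^{1/r}$ is a norm equivalent to $|\cdot|$, and it is $r$-uniformly convex by (F1).

Let $|\xi|=1$, $|h|\le1$ and $\eta:=\min_kH_k(\xi)>0$. Let $t$ maximize $G(\xi,\cdot)$. Take any $t'$ in the simplex, and put $\delta:=|t'-t|\le2$. The quadratic function $G(\xi,\cdot)$ has Hessian at most $-2\eta I$, so
$$G(\xi,t')\le\Phi(\xi)-\eta\delta^2.$$
Using $\sum_i(t_i'-t_i)=0$, $m\le3$ and (4), we also get
$$|\nabla_\xi G(\xi,t')-\nabla_\xi G(\xi,t)|\le2A\eta^{1/s}\delta.$$
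Let $\ell$ be the derivative of $G(\cdot,t)$ at $\xi$. Since $\nabla_\xi G(\cdot,t')$ is $2A$-Lipschitz on the ball of radius 2, it follows that
$$G(\xi+h,t')\le\Phi(\xi)+\ell(h)+A|h|^2+\big(2A\eta^{1/s}\delta|h|-\eta\delta^2\big). \tag{14}$$
The bracket is at most $A^2\eta^{2/s-1}|h|^2$. Maximizing over $t'$ shows that the convex function $\Phi$ is differentiable at $\xi$.

Now let $s<\infty$ and $y:=\eta^{1/s}\delta/2$. Then $y^s\le\eta\delta^2$, so the bracket in (14) is at most $4A|h|y-y^s\le(4A|h|)^{s'}$. As $s'\le2$, we obtain
$$\tfrac12\big(\|\xi+h\|+\|\xi-h\|\big)\le\Big(\tfrac12\big(\Phi(\xi+h)+\Phi(\xi-h)\big)\Big)^{1/r}\le\big(\Phi(\xi)+C|h|^{s'}\big)^{1/r}\le\|\xi\|+C'|h|^{s'},$$
where $C,C'$ depend only on $A,r,s$. For $|h|>1$, such a bound follows from the triangle inequality. After rescaling, (F2) shows that the dual is $s$-uniformly convex.

ii) Let $\zeta=P\xi$, and choose $j\ne i$ attaining the maximum in (5) at $\zeta$. Everywhere on the simplex,
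$$\partial_{t_j}G(\zeta,t)-\partial_{t_i}G(\zeta,t)\ge(F_j-H_j)(\zeta)-(F_i+H_i)(\zeta)\ge0.$$
Moving all weight from $i$ to $j$ therefore produces a maximizer $t$ of $G(\zeta,\cdot)$ with $t_i=0$. For this $t$, the function $G(\cdot,t)$ involves neither $F_i$ nor $H_i$. Hence $\Phi(P\xi)=G(P\xi,t)\le G(\xi,t)\le\Phi(\xi)$. ∎
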